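\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,a4wide}
\usepackage[colorlinks=true]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}[theorem]{Corollary}

\title{A short proof of the equivalence of minimal time and minimal norm controls for semilinear heat equations with a ball target}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of H.~Yu's theorem that minimal time and minimal norm controls coincide for an internally controlled semilinear heat equation. The hypotheses are the original ones: the nonlinearity is $C^1$ with bounded derivative and $f(y)y\ge0$, the target is a closed ball of positive radius about the origin which excludes the initial state, and the horizon is at most the uncontrolled arrival time. The proof rests on one gradient step for the terminal norm. It needs no maximum principle, Bang-Bang property or continuity of the value functions, and the unique continuation property that it uses is proved in full.
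\end{abstract}

\section{Introduction}

Fix a bounded, connected open set $\Omega\subset\mathbb R^N$ with smooth boundary and a nonempty open set $\omega\subset\Omega$ with characteristic function $\chi_\omega$. We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2(\Omega)$, and $|\cdot|_T$ for the norm of $L^\infty(0,T;L^2(\Omega))$, $0<T\le\infty$. The state $y(\cdot;u)$ associated with a control $u$ is the solution of
\begin{equation}\label{state}
\begin{cases}
y_t-\Delta y+f(y)=\chi_\omega u&\text{in }\Omega\times(0,\infty),\\
y=0&\text{on }\partial\Omega\times(0,\infty),\\
y(0)=y_0&\text{in }\Omega.
\end{cases}
\end{equation}
A control given only on $(0,T)$ is extended by zero. The target is $B(0,r)=\{y\in L^2(\Omega):\|y\|\le r\}$, where $r>0$. Our hypotheses are:

\medskip
\noindent $(H_1)$ $f\in C^1(\mathbb R)$, and there is $L>0$ such that $|f'(y)|\le L$ and $f(y)y\ge0$ for all $y\in\mathbb R$;

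\smallskip
\noindent $(H_2)$ $y_0\in L^2(\Omega)$ and $\|y_0\|>r$.
\medskip

For $T>0$ and $M\ge0$, the minimal norm and minimal time problems are
\begin{align*}
(NP)_T\qquad &\alpha(T)=\inf\{|v|_T:\ y(T;v)\in B(0,r)\},\\
(TP)_M\qquad &\tau(M)=\inf\{t>0:\ y(t;u)\in B(0,r)\text{ for some $u$ with }|u|_\infty\le M\}.
\end{align*}
A control $v$ is optimal for $(NP)_T$ if $y(T;v)\in B(0,r)$ and $|v|_T=\alpha(T)<\infty$. A control $u$ is optimal for $(TP)_M$ if $y(\tau(M);u)\in B(0,r)$ and $|u|_\infty\le M$. The uncontrolled arrival time $\gamma(y_0)=\tau(0)$ is finite by \eqref{decay} below, and $\tau(M)\le\gamma(y_0)$.

Our purpose is to reprove the following result of Yu \cite[Theorem 1.1]{Yu}.

\begin{theorem}\label{main}
Let $f$ and $y_0$ satisfy $(H_1)$ and $(H_2)$.
\begin{enumerate}
\item[(i)] If $0<T\le\gamma(y_0)$, the zero extension of every optimal control for $(NP)_T$ is optimal for $(TP)_{\alpha(T)}$.
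\item[(ii)] If $M\ge0$, the restriction to $(0,\tau(M))$ of every optimal control for $(TP)_M$ is optimal for $(NP)_{\tau(M)}$.
\end{enumerate}
\end{theorem}

For the linear heat equation with target $\{0\}$, the equivalence is due to Wang and Zuazua \cite{WZ}. Linear problems with ball targets and with more general convex targets are treated in \cite{TWW} and \cite{QW}. These proofs all pass through the continuity of a value function. So does the proof in \cite{Yu}, which is the only earlier proof of Theorem \ref{main} known to us. There, Pontryagin's principle and unique continuation from a single time slice, both quoted, give the Bang-Bang property and hence the strict monotonicity of $\tau$. Compactness and a quoted approximate controllability theorem are then used to establish the continuity and the limits of $\tau$. For semilinear equations with target $\{0\}$ there is another way to shorten the arrival time, based on a time shift, an observability estimate and a fixed point theorem \cite{PWZ,WY}.

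We use none of these tools to prove Theorem \ref{main}. We observe instead that the two \emph{strict} inequalities $\tau(M)<T$ and $\alpha(T)<M$ say the same thing: some control of norm at most $M$ puts the state in the \emph{open} ball at time $T$. Three of the four implications are immediate. In the fourth the control constraint is inactive, so one gradient step suffices. We only need the adjoint state not to vanish on the whole cylinder $\omega\times(0,T)$. This classical fact (cf.\ \cite{SS}) is weaker than the single-time property used in \cite{Yu}, and it has an elementary proof.

What we contribute is this reduction; the individual devices are known. Switching off and scaling a control are used in \cite{Yu}, and scaling at an interior point of the target in \cite[Theorem 2.2]{QW}. The terminal distance serves as an intermediate problem for linear equations in \cite{WX,BK}, and the adjoint formula for its gradient is standard (cf.\ \cite{Lions}). Our proof of unique continuation is a simple case of the Gaussian weight method of Poon \cite{Poon} and of Escauriaza and his coauthors \cite{E,EF,ESS}.

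Section 2 collects the facts we need about the state and adjoint equations. Section 3 proves Theorem \ref{main} and then, as a supplement, shows that optimal controls exist and that $\alpha$ and $\tau$ are inverse homeomorphisms. The appendix proves unique continuation. Beyond elementary functional analysis, we assume only the basic $L^2$ theory of the heat equation.

\section{Preliminaries}

From now on $(H_1)$ and $(H_2)$ are in force; in particular $f(0)=0$. Put $Q_T=\Omega\times(0,T)$. For every control in $L^2(Q_T)$ and every initial state in $L^2(\Omega)$, equation \eqref{state} has a unique solution in
\[
W_T=L^2(0,T;H_0^1(\Omega))\cap H^1(0,T;H^{-1}(\Omega))\subset C([0,T];L^2(\Omega)).
\]
While the control is zero, we have $\frac12\frac{d}{dt}\|y\|^2\le-\|\nabla y\|^2\le-\lambda_1\|y\|^2$, where $\lambda_1>0$ is the first Dirichlet eigenvalue. Thus
\begin{equation}\label{decay}
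\|y(t;u)\|\le e^{-\lambda_1(t-s)}\|y(s;u)\|\qquad\text{if $u=0$ on }(s,t).
\end{equation}
Duhamel's formula and Gronwall's inequality give
\begin{equation}\label{lip}
\|y(t;u)-y(t;v)\|\le e^{Lt}\int_0^t\|u(s)-v(s)\|\,ds.
\end{equation}
For $a\in L^\infty(Q_T)$ and $\xi\in L^2(\Omega)$, the adjoint equation
\begin{equation}\label{adj}
\psi_t+\Delta\psi=a\psi\ \text{ in }Q_T,\qquad
\psi=0\ \text{ on }\partial\Omega\times(0,T),\qquad \psi(T)=\xi
\end{equation}
also has a unique solution in $W_T$. It gives the gradient of the terminal norm.

\begin{lemma}\label{grad}
Let $v,h\in L^2(Q_T)$ and $y=y(\cdot;v)$. Let $\psi$ be the adjoint state of $v$, that is, the solution of \eqref{adj} with $a=f'(y)$ and $\xi=y(T)$. Then, as $\varepsilon\to0$,
\[
\|y(T;v+\varepsilon h)\|^2=\|y(T)\|^2+2\varepsilon\int_0^T\langle\chi_\omega\psi,h\rangle\,dt+o(\varepsilon).
\]
\end{lemma}

\begin{proof}
By \eqref{lip}, $z=y(\cdot;v+\varepsilon h)-y$ is $O(\varepsilon)$ in $C([0,T];L^2(\Omega))$. It satisfies
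\[
z_t-\Delta z+a_\varepsilon z=\varepsilon\chi_\omega h,\qquad z(0)=0,\qquad
a_\varepsilon=\int_0^1f'(y+\theta z)\,d\theta.
\]
Pairing this equation with $\psi$ gives
\[
\langle z(T),y(T)\rangle=\varepsilon\int_0^T\langle\chi_\omega\psi,h\rangle\,dt+\int_0^T\langle z,(a-a_\varepsilon)\psi\rangle\,dt.
\]
Since $f'$ is bounded and continuous, $a_\varepsilon\to a$ boundedly and in measure. Hence $(a-a_\varepsilon)\psi\to0$ in $L^2(Q_T)$, and the last integral is $o(\varepsilon)$. Now expand $\|y(T)+z(T)\|^2$.
\end{proof}

The next statement, proved in the appendix, shows that this gradient vanishes only if $y(T)=0$.

\begin{proposition}\label{uc}
Let $a\in L^\infty(Q_T)$ and $\xi\in L^2(\Omega)$. If the solution of \eqref{adj} vanishes on $\omega\times(0,T)$, then $\xi=0$.
\end{proposition}

\section{The proof of the main result}

We begin with the equivalence of the strict inequalities.

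\begin{theorem}\label{strict}
Under $(H_1)$ and $(H_2)$, the following are equivalent for all $T>0$ and $M>0$:
\begin{enumerate}
\item[(a)] $\tau(M)<T$;
\item[(b)] there is a control $u$ with $|u|_T\le M$ and $\|y(T;u)\|<r$;
\item[(c)] $\alpha(T)<M$.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Step 1. (a) and (b) are equivalent.}
Under (a), some control of norm at most $M$ reaches $B(0,r)$ at a time $t<T$. Switch it off after $t$; then \eqref{decay} gives (b). Under (b), continuity in time gives $\|y(t;u)\|<r$ for some $t\in(0,T)$, so (a) holds.

\smallskip
\emph{Step 2. (b) implies (c).}
By \eqref{lip}, $\|y(T;\theta u)\|<r$ for some $\theta\in(0,1)$. Hence $\alpha(T)\le\theta M<M$.

\smallskip
\emph{Step 3. (c) implies (b).}
Choose $v$ with $|v|_T<M$ and $\|y(T;v)\|\le r$. If $y(T;v)=0$, take $u=v$. Otherwise the adjoint state $\psi$ of $v$ satisfies $\chi_\omega\psi\not\equiv0$, by Proposition \ref{uc}. Take $u=v-\varepsilon\psi$ with $\varepsilon>0$ small. Then $|u|_T\le M$, because $\psi\in C([0,T];L^2(\Omega))$, and Lemma \ref{grad} gives
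\[
\|y(T;u)\|^2\le r^2-2\varepsilon\int_0^T\|\chi_\omega\psi\|^2\,dt+o(\varepsilon)<r^2.\qedhere
\]
\end{proof}

\begin{proof}[The proof of Theorem \ref{main}]
(i) Let $v$ be optimal for $(NP)_T$ and put $M=\alpha(T)$. The zero extension of $v$ has norm $M$ and reaches the target at time $T$. So $\tau(M)\le T$, and it suffices to prove equality. If $M=0$, then $\tau(M)=\gamma(y_0)\ge T$. If $M>0$, then (c) fails, so (a) fails, and again $\tau(M)\ge T$.

(ii) Let $u$ be optimal for $(TP)_M$ and put $T=\tau(M)$. Since $y(T;u)\in B(0,r)$, we have $T>0$ by $(H_2)$, and
\[
\alpha(T)\le|u|_T\le M.
\]
If $M=0$, all three numbers vanish. If $M>0$, then (a) fails, so (c) fails, and the three numbers are again equal. Thus $u$ is optimal for $(NP)_T$ on $(0,T)$.
\end{proof}

This argument did not require the existence of optimal controls. We include it so that nothing has to be imported from \cite{Yu}. Step 2 below is a special case of the approximate controllability theorem of \cite{FPZ}; we obtain it by the penalization method of Fern\'andez and Zuazua \cite{FZ}.

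\begin{proposition}\label{exist}
Under $(H_1)$ and $(H_2)$, the problems $(NP)_T$ and $(TP)_M$ have optimal controls for all $T>0$ and $M\ge0$.
\end{proposition}

\begin{proof}
We pass to subsequences without relabelling.

\smallskip
\emph{Step 1. Weakly convergent data give strongly convergent states.}
For $0<t\le T$, the map $(\xi,g)\mapsto e^{t\Delta}\xi+\int_0^te^{(t-s)\Delta}g(s)\,ds$ is bounded from $L^2(\Omega)\times L^2(Q_T)$ into $H_0^1(\Omega)$, hence compact into $L^2(\Omega)$. So solutions of the linear heat equation with weakly convergent data converge strongly at each $t>0$, and in $L^2(Q_T)$ by dominated convergence. The same holds for solutions $y_n$ of \eqref{state} with weakly convergent initial states and controls. Indeed, $f(y_n)$ is bounded in $L^2(Q_T)$ by \eqref{decay} and \eqref{lip}, so we may assume that it converges weakly. The linear case then gives a strong limit $y$, and $f(y_n)\to f(y)$.

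\smallskip
\emph{Step 2. $\alpha(2T)<\infty$ for every $T>0$.}
By Step 1, the functional $\|y(T;v)\|^2+\frac1n\|v\|_{L^2(Q_T)}^2$ has a minimizer $v_n\in L^2(Q_T)$. Let $\psi_n$ be its adjoint state, with potential $a_n$. Lemma \ref{grad} gives $v_n=-n\chi_\omega\psi_n$, so $|v_n|_T<\infty$. Comparison with $v=0$ gives
\[
\|\psi_n(T)\|^2+n\|\chi_\omega\psi_n\|_{L^2(Q_T)}^2\le\|y_0\|^2.
\]
As $|a_n|\le L$, we may assume that $\psi_n(T)\rightharpoonup\xi$, that $a_n\to a$ weakly star, and that $a_n\psi_n$ converges weakly in $L^2(Q_T)$. By Step 1 with time reversed, $\psi_n\to\psi$ strongly in $L^2(Q_T)$. Thus $\psi$ solves \eqref{adj} and $\chi_\omega\psi=0$, so $\xi=0$ by Proposition \ref{uc}. This means that $y(T;v_n)\rightharpoonup0$. Step 1 on $(T,2T)$, where $v_n=0$, now gives $\|y(2T;v_n)\|\le r$ for large $n$.

\smallskip
\emph{Step 3. The infima are attained.}
By Step 2, $(NP)_T$ has a bounded minimizing sequence, and by Step 1 its weak star limit is optimal. For $(TP)_M$, take controls $u_n$ with $|u_n|_\infty\le M$ that reach the target at times $t_n\to\tau(M)$ and vanish afterwards. By \eqref{decay} and Step 1, their weak star limit $u$ satisfies $y(t;u)\in B(0,r)$ for all $t>\tau(M)$. By continuity this also holds at $t=\tau(M)$.
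\end{proof}

We also recover \cite[Theorem 3.1]{Yu}, from which the equivalence was originally deduced.

\begin{corollary}
Under $(H_1)$ and $(H_2)$, $\tau$ is a strictly decreasing homeomorphism from $[0,\infty)$ onto $(0,\gamma(y_0)]$, with inverse $\alpha$.
\end{corollary}

\begin{proof}
Since optimal controls exist, the proof of Theorem \ref{main} gives $\tau(\alpha(T))=T$ for $0<T\le\gamma(y_0)$, and $0<\tau(M)\le\gamma(y_0)$ and $\alpha(\tau(M))=M$ for $M\ge0$. The function $\tau$ is nonincreasing by definition, and a monotone bijection between intervals is a homeomorphism.
\end{proof}

\section*{Appendix: The proof of Proposition \ref{uc}}
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}

Write $P=\partial_t+\Delta$ and $\rho=t^{-k}e^{-|x|^2/(8t)}$, where $k>0$. For $\delta>0$ let $S=\mathbb R^N\times(0,\delta)$, and let $\|\cdot\|_S$ be the norm of $L^2(S)$. We denote open balls in $\mathbb R^N$ by $D_R(x_0)$, and put $D_R=D_R(0)$.

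\begin{proof}
\emph{Step 1. For every $w\in C_c^\infty(S)$ and every $k>0$,}
\begin{equation}\label{carl}
\|\rho w\|_S\le\delta\,\|\rho Pw\|_S.
\end{equation}
Regard $g=t^{N/4-1/2}\rho w$ as a function of $\zeta=x/\sqrt t$ and $s=\log t$. In these variables $tP=\partial_s-\frac12\zeta\cdot\nabla_\zeta+\Delta_\zeta$, and the product rule gives
\[
t^{N/4+1/2}\rho Pw=g_s+Hg,\qquad H=\Delta_\zeta-\frac{|\zeta|^2}{16}+k+\frac12.
\]
Since $dx\,dt=t^{N/2+1}d\zeta\,ds$, inequality \eqref{carl} reads $\|e^sg\|_2\le\delta\|g_s+Hg\|_2$, with norms in $L^2(d\zeta\,ds)$. The operator $H$ is symmetric and independent of $s$, so $\iint g_sHg=0$ and $\|g_s\|_2\le\|g_s+Hg\|_2$. As $e^s<\delta$ on the support of $g$, we also have
\[
\|e^sg\|_2^2=-\iint e^{2s}g\,g_s\le\delta\|e^sg\|_2\|g_s\|_2.
\]
These two inequalities prove \eqref{carl}.

\medskip
\emph{Step 2. If $D_{4R}(x_0)\subset\Omega$ and $\psi=0$ on $V\times(0,T)$ for a neighbourhood $V$ of $x_0$, then $\psi(t_0)=0$ on $D_R(x_0)$ for every $t_0\in(0,T)$.}

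After a translation and a parabolic dilation, which keep the potential bounded, we have $x_0=0$, $t_0=0$ and $R=1$. Choose $\delta$ so small that $\psi$ is defined for $|t|\le\delta$ and $\delta\|a\|_{L^\infty}\le\frac12$. Take $\eta\in C_c^\infty(D_4\times(-\delta,\delta))$ equal to $1$ on $D_3\times(0,\delta/2)$, and put $w=\eta\psi$. Then
\[
Pw=aw+F,\qquad F=(P\eta)\psi+2\nabla\eta\cdot\nabla\psi\in L^2(S),
\]
and $F=0$ on $D_3\times(0,\delta/2)$.

We check that \eqref{carl} applies to $w$. By mollification it applies to $\theta(t/\varepsilon)w$, where $\theta$ is smooth, $\theta=0$ on $(-\infty,1]$ and $\theta=1$ on $[2,\infty)$. Since $w$ vanishes near $x=0$, both $\rho$ and $\rho/t$ are bounded on $S\cap\operatorname{supp}w$ for fixed $k$. The extra term $\varepsilon^{-1}\theta'(t/\varepsilon)\rho w$ is therefore bounded by $C|w|\chi_{\{t<2\varepsilon\}}$, and we may let $\varepsilon\to0$. We obtain $\|\rho w\|_S\le\frac12\|\rho w\|_S+\delta\|\rho F\|_S$ with all terms finite, so
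\begin{equation}\label{absorb}
\|\rho w\|_S\le2\delta\|\rho F\|_S.
\end{equation}

Let $k\ge6/\delta$. Where $F\ne0$ we have $|x|\ge3$ or $t\ge\delta/2$, and hence
\[
\rho\le\max\Big\{\sup_{t>0}t^{-k}e^{-9/(8t)},\Big(\frac2\delta\Big)^k\Big\}
=\max\Big\{\Big(\frac{8k}{9e}\Big)^k,\Big(\frac2\delta\Big)^k\Big\}\le\Big(\frac k3\Big)^k.
\]
On $D_1\times(1/k,2/k)$ we have $w=\psi$ and $\rho\ge(k/2)^ke^{-k/8}\ge(2k/5)^k$. Thus \eqref{absorb} yields
\[
k\int_{1/k}^{2/k}\|\psi(t)\|_{L^2(D_1)}^2\,dt\le4\delta^2k\Big(\frac56\Big)^{2k}\|F\|_S^2.
\]
As $k\to\infty$, the right side tends to $0$ and the left side tends to $\|\psi(0)\|_{L^2(D_1)}^2$.

\medskip
\emph{Step 3. Conclusion.}
Let $U$ be the largest open subset of $\Omega$ such that $\psi=0$ on $U\times(0,T)$. It contains $\omega$. Given $x\in\Omega\cap\overline U$, choose $R$ with $D_{5R}(x)\subset\Omega$ and a point $x_0\in U\cap D_R(x)$. Step 2 gives $x\in D_R(x_0)\subset U$. So $U$ is closed in $\Omega$, and $U=\Omega$ by connectedness. By continuity in time, $\xi=\psi(T)=0$.
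\end{proof}

\begin{thebibliography}{99}
\small

\bibitem{BK} L. Bonifacius and K. Kunisch, Time-optimality by distance-optimality for parabolic control systems, arXiv:1809.01965.

\bibitem{E} L. Escauriaza, Carleman inequalities and the heat operator, \emph{Duke Math. J.} 104 (2000), 113--127.

\bibitem{EF} L. Escauriaza and F. J. Fern\'andez, Unique continuation for parabolic operators, \emph{Ark. Mat.} 41 (2003), 35--60.

\bibitem{ESS} L. Escauriaza, G. Seregin and V. \v{S}ver\'ak, Backward uniqueness for parabolic equations, \emph{Arch. Ration. Mech. Anal.} 169 (2003), 147--157.

\bibitem{FPZ} C. Fabre, J.-P. Puel and E. Zuazua, Approximate controllability of the semilinear heat equation, \emph{Proc. Roy. Soc. Edinburgh Sect. A} 125 (1995), 31--61.

\bibitem{FZ} L. A. Fern\'andez and E. Zuazua, Approximate controllability for the semilinear heat equation involving gradient terms, \emph{J. Optim. Theory Appl.} 101 (1999), 307--328.

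\bibitem{Lions} J.-L. Lions, \emph{Optimal Control of Systems Governed by Partial Differential Equations}, Springer, 1971.

\bibitem{PWZ} K. D. Phung, L. Wang and C. Zhang, Bang-bang property for time optimal control of semilinear heat equation, \emph{Ann. Inst. H. Poincar\'e Anal. Non Lin\'eaire} 31 (2014), 477--499.

\bibitem{Poon} C.-C. Poon, Unique continuation for parabolic equations, \emph{Comm. Partial Differential Equations} 21 (1996), 521--539.

\bibitem{QW} S. Qin and G. Wang, Equivalence between minimal time and minimal norm control problems for the heat equation, arXiv:1609.06860.

\bibitem{SS} J.-C. Saut and B. Scheurer, Unique continuation for some evolution equations, \emph{J. Differential Equations} 66 (1987), 118--139.

\bibitem{TWW} M. Tucsnak, G. Wang and C.-T. Wu, Perturbations of time optimal control problems for a class of abstract parabolic systems, arXiv:1502.01840.

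\bibitem{WX} G. Wang and Y. Xu, Equivalence of three different kinds of optimal control problems for heat equations and its applications, arXiv:1110.3885.

\bibitem{WZ} G. Wang and E. Zuazua, On the equivalence of minimal time and minimal norm controls for internally controlled heat equations, \emph{SIAM J. Control Optim.} 50 (2012), 2938--2958.

\bibitem{WY} L. Wang and Q. Yan, Bang-bang property of time optimal controls for some semilinear heat equation, arXiv:1510.03673.

\bibitem{Yu} H. Yu, Equivalence of minimal time and minimal norm control problems for semilinear heat equations, arXiv:1308.3992.

\end{thebibliography}
\end{document}
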